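\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\CH}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shapley Values for Mean Width in 3-D:\\ Exact in Cubic Time, Approximate in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value divides the worth of a coalition among its players. When the players are points and the worth is the mean width of their convex hull, it tells how much of that width is due to each point. Tan (2020) computed these values for $n$ points in general position in 3-D in $O(n^3\log^2 n)$ time and $O(n)$ space, on a real RAM that evaluates lengths and angles. In the same setting, we compute them exactly in $O(n^3)$ time and $O(n)$ space. We also approximate every one of the $n$ values within relative error $\eps$, deterministically in $O(n\eps^{-2}\log n)$ time, or with high probability in $O(n\eps^{-1}\log n)$ time. The exact algorithm rests on a signed decomposition of exterior angles, which makes convolutions unnecessary. In any fixed dimension $d$, it yields the Shapley values for the $s$-th intrinsic volume in $O(n^d)$ time and $O(n)$ space. This holds in the same model when $s\ge d-3$, and for every $s$ if solid angles of simplicial cones can be evaluated in constant time.
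\end{abstract}

\noindent\textbf{Keywords:} Shapley value, mean width, intrinsic volume, topological sweep, shallow cutting

\section{Introduction}
The size of the convex hull is one of the basic summaries of a point set. It is determined by the extreme points alone, so deleting one point at a time says little about how much each point matters. Cooperative game theory offers a finer measure, which averages the effect of a point over the subsets that it could join. This paper is about computing that measure quickly when size means mean width.

A \emph{coalition game} on a set $N$ of $n$ players is a function $v:2^N\to\R$ with $v(\emptyset)=0$. Order the players uniformly at random, and let $P(p)$ be the set of those that precede $p$. The \emph{Shapley value} of $p$ is
\begin{equation}
 \phi(p)=\E\bigl[v(P(p)\cup\{p\})-v(P(p))\bigr].
\end{equation}
In our main game, $N\subset\R^3$ and $v(Q)$ is the mean width of the convex hull $\CH(Q)$.

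Up to constant factors, mean width, surface area and volume are the three nonconstant \emph{intrinsic volumes} in 3-D. By Hadwiger's theorem, the intrinsic volumes span all continuous valuations on convex bodies that are invariant under rigid motions \cite{Schneider}. Surface area and volume are sums over facets, and each term involves three points. Mean width is a sum over edges, and each term involves four points, because an angle depends on two facets. This has made it the most expensive of the three to handle.

\paragraph*{Related work}
On the line, the problem is essentially the airport game of Littlechild and Owen \cite{LO}. Cabello and Chan \cite{CC} studied games in the plane and obtained $O(n^2)$ time for the area and the perimeter of the convex hull. Tan \cite{Tan} treated mean width in 3-D. He dealt with the two facets at an edge by a data structure for dynamic convolution, and obtained $O(n^3\log^2 n)$ time and $O(n)$ space. His method gives $O(n^d\log^2 n)$ time for the $(d-2)$-nd intrinsic volume in $\R^d$, and he asked for efficient algorithms for the intrinsic volumes in general. We know of no later improvement of these bounds, and of no near-linear algorithm with a relative error guarantee for this game.

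Similar sums arise for stochastic point sets. Fink et al.\ \cite{FHKS} compute separation probabilities in $O(n^d)$ time. Xue et al.\ \cite{XLJ} use duality and topological sweep to gather statistics of all spanned hyperplanes in $O(n^d)$ time and $O(n)$ space. Staals and Tsirogiannis \cite{ST} compute the expected volume of the hull as a sum over possible facets. Approximating the levels of an arrangement by shallow cuttings is also an established technique; see Har-Peled et al.\ \cite{HKS}.

\paragraph*{Our contributions}
We assume general position and a real RAM with square roots and inverse cosines. Our first result is that the Shapley values for mean width in 3-D can be computed in $O(n^3)$ time and $O(n)$ space (Theorem~\ref{thm:main}). We measure each of the two facets at an edge against a fixed reference direction. This separates the facets, and the game becomes a signed sum of $O(n^3)$ simple games, each attached to at most three points. We evaluate the sum by running the prefix-sum argument of \cite{CC} inside a topological sweep, which is used as in \cite{FHKS,XLJ}.

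The separation can be iterated. This gives $O(n^d)$ time and $O(n)$ space for the $s$-th intrinsic volume in $\R^d$ (Theorem~\ref{thm:general}). For $s\ge d-3$, and so for every $s$ when $d\le4$, no further operation is needed. For smaller $s$ we assume that solid angles of simplicial cones can be evaluated. Such angles already appear in the formula for a single simplex. With this proviso, the theorem answers Tan's question.

Next, we show that almost all of the cubic cost disappears if a small relative error $\eps$ is allowed in each value (Theorem~\ref{thm:approx}). The running time in 3-D drops to $O(n\eps^{-2}\log n)$ for a deterministic algorithm, and to $O(n\eps^{-1}\log n)$ for a Monte Carlo algorithm. The latter is truly subcubic for every $\eps\ge n^{-2+\delta}$ with fixed $\delta>0$. These two algorithms use more than linear space.

Finally, we show that for any fixed $K$, computing one value to high precision is at least as hard as deciding whether a plane meets each of $K$ given sets of integer points (Proposition~\ref{prop:reduction}).

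\section{Preliminaries}
\subparagraph*{Mean width}
For a compact convex set $X\subset\R^d$ and $1\le s\le d$, let $M_s(X)$ be the expected $s$-volume of the projection of $X$ onto a uniformly random $s$-dimensional subspace, with $M_s(\emptyset)=0$. It is a constant multiple of the $s$-th intrinsic volume, and $M_1$ is the mean width.

Let $X$ be a polytope, not necessarily of full dimension, and count $X$ among its own faces. The \emph{exterior angle} $\psi(F)$ of a face $F$ of dimension less than $d$ is the fraction of the unit vectors $u$ orthogonal to $F$ for which $\ip{u}{\cdot}$ attains its maximum over $X$ on $F$. The following formula is classical.

\begin{lemma}[{see \cite[Chapters 4 and 5]{Schneider}}]\label{lem:faces}
For $1\le s\le d-1$,
\[
 M_s(X)=c_{d,s}\sum_{\dim F=s}\vol_s(F)\,\psi(F),\qquad
 c_{d,s}=\frac{\Gamma(\frac{s+1}2)\Gamma(\frac{d-s+1}2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)}.
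\]
In particular, $c_{3,1}=1/2$.
\end{lemma}

\subparagraph*{Random permutations}
Shapley values are linear in the game, so we may split a game into simple parts. For disjoint sets $T,A\subseteq N$ with $T\ne\emptyset$, let $g_{T,A}(Q)$ be $1$ if $T\subseteq Q$ and $A\cap Q=\emptyset$, and $0$ otherwise. For $x\notin T\cup A$ we have
\begin{equation}\label{eq:step}
 g_{T,A}-g_{T,A\cup\{x\}}=g_{T\cup\{x\},A}.
\end{equation}

\begin{lemma}\label{lem:simple}
Let $|T|=j$ and $|A|=k$. In the game $g_{T,A}$, a player in $T$ has Shapley value $a(j,k)$, a player in $A$ has Shapley value $-b(j,k)$, and all others have value $0$, where
\[
 a(j,k)=\frac{(j-1)!\,k!}{(j+k)!},\qquad
 b(j,k)=\frac{j!\,(k-1)!}{(j+k)!}\quad(k\ge1),\qquad b(j,0)=0.
\]
\end{lemma}
\begin{proof}
A player $p\in T$ raises the value by $1$ exactly when the rest of $T$ precedes $p$ and all of $A$ follows it. A player $p\in A$ lowers the value by $1$ exactly when all of $T$ precedes $p$ and the rest of $A$ follows it. No other insertion changes the value. It remains to count the orders of $T\cup A$.
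\end{proof}
For bounded $j$, both numbers take $O(1)$ arithmetic operations after cancellation.

\subparagraph*{Assumptions}
The dimension $d\ge2$ is fixed and $n\ge d+1$. The points are in \emph{general position}: any $d+1$ of them are affinely independent. We use a unit-cost real RAM with square roots and inverse cosines, which also underlie the lengths and polar angles in \cite{Tan}. A randomized algorithm may draw a uniform real from $[0,1]$, or a uniform integer from a given range, in constant time.

\section{Shapley Values of Sums of Half-Space Games}
We begin with the tool behind the exact algorithms. Let $T\subseteq N$ with $1\le|T|\le d$, and let $q\in T$. Let $L_T$ be the space of vectors orthogonal to the affine hull of $T$. Its dimension is $d+1-|T|$. For nonzero $u\in L_T$, define the \emph{half-space game}
\[
 g_{T,u}=g_{T,A},\qquad\text{where } A=\{x\in N:\ip{u}{x-q}>0\}.
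\]
The choice of $q$ does not matter. A \emph{local expansion} of a game is an expression of it as a sum of terms $\lambda\,g_{T,u}$, in which each $T$ has $O(1)$ terms and their pairs $(\lambda,u)$ can be computed from $T$ in $O(1)$ time.

We will need to choose generic vectors without storing the constraints on them.

\begin{lemma}\label{lem:generic}
Given $m$ nonzero linear forms on a space of constant dimension, one at a time, we can find a vector at which none of them vanishes in $O(m)$ time and $O(1)$ space.
\end{lemma}
\begin{proof}
At $(1,\tau,\tau^2,\dots)$, a form with coefficient vector $c$ is a nonzero polynomial in $\tau$. Its roots have absolute value less than $1+\|c\|_1/|c_*|$, where $c_*$ is the leading coefficient. Take $\tau$ to be the largest of these bounds.
\end{proof}

\begin{lemma}[Edelsbrunner and Guibas \cite{EG}]\label{lem:sweep}
Given $m$ nonvertical lines in the plane, no two parallel and no three concurrent, their intersection points can be enumerated in $O(m^2)$ time and $O(m)$ space so that the points on each line appear from left to right.
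\end{lemma}

\begin{theorem}\label{thm:local}
The Shapley values of a game with a given local expansion can be computed in $O(n^d)$ time and $O(n)$ space.
\end{theorem}
\begin{proof}
There are $O(n^{d-1})$ terms with $|T|<d$. We handle each in $O(n)$ time by finding $A$ and applying Lemma~\ref{lem:simple}.

If $|T|=d$, then $L_T$ is a line, and $g_{T,u}$ is determined by one of the two open half-spaces $H$ bounded by the hyperplane through $T$. Let $\lambda(H)$ be the total coefficient of that game, and put
\[
 \alpha(H)=\lambda(H)\,a(d,|H\cap N|),\qquad \beta(H)=\lambda(H)\,b(d,|H\cap N|).
\]
By Lemma~\ref{lem:simple}, it remains to compute, for every $p$,
\begin{equation}\label{eq:goal}
 \sum_{H:\,p\in\partial H}\alpha(H)-\sum_{H:\,p\in H}\beta(H).
\end{equation}

\emph{An arrangement of lines.} Fix $B\subset N$ with $|B|=d-2$. The affine functions on $\R^d$ that vanish on $B$ form a space of dimension three. By general position, the evaluations at any three points of $N\setminus B$ are linearly independent forms on this space. Use Lemma~\ref{lem:generic} to choose $h_2$ in the space with $h_2(x)\ne0$ for all $x\in N\setminus B$. Use it again to choose $h_1$ with $h_1(x)h_2(x')\ne h_1(x')h_2(x)$ for all distinct $x,x'\in N\setminus B$. This takes $O(n^2)$ time. The functions $h_1,h_2$ are independent, and we complete them to a basis with $h_0$.

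For $z\in\R^2$ let $h_z=h_0+z_1h_1+z_2h_2$, and for $x\in N\setminus B$ let $\ell_x=\{z:h_z(x)=0\}$. By our choices, these are nonvertical lines and no two are parallel. No three are concurrent, since $h_z$ is never the zero function.

\emph{One line.} Fix $r\in N\setminus B$. Let $z^1,\dots,z^m$ be the vertices on $\ell_r$ from left to right, with $z^i=\ell_r\cap\ell_{x_i}$. Thus $x_1,\dots,x_m$ are the points of $N\setminus(B\cup\{r\})$. For a sign $\sigma$, let $H_i^\sigma=\{x:\sigma h_{z^i}(x)>0\}$. These are the two half-spaces belonging to $B\cup\{r,x_i\}$.

As $z$ moves along $\ell_r$, the value $h_z(x_l)$ changes sign exactly once, at $z^l$. Let $\sigma_l$ be its initial sign, which can be computed from $r$ and $x_l$ in constant time. Then $x_l$ lies in $H_i^{\sigma_l}$ for $i<l$, and in $H_i^{-\sigma_l}$ for $i>l$. Hence
\begin{equation}\label{eq:count}
 |H_i^\sigma\cap N|=|\{l>i:\sigma_l=\sigma\}|+|\{l<i:\sigma_l=-\sigma\}|.
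\end{equation}
With the prefix sums $S_l^\sigma=\sum_{i\le l}\beta(H_i^\sigma)$, we also get
\begin{equation}\label{eq:prefix}
 \sum_{i,\sigma:\ x_l\in H_i^\sigma}\beta(H_i^\sigma)
 =\bigl(S_{l-1}^{\sigma_l}-S_l^{-\sigma_l}\bigr)+S_m^{-\sigma_l}.
\end{equation}

\emph{The sweep.} We keep one accumulator for each player. For each line we keep the two current prefix sums, and the numbers of visited and of unvisited vertices of each sign. Initializing these takes $O(n)$ time per line and needs no sorting.

Now enumerate the vertices by Lemma~\ref{lem:sweep}, and process each vertex for both of its lines. At the vertex $z^l$ of $\ell_r$, equation~\eqref{eq:count} gives the two counts, and so $\alpha(H_l^\pm)$ and $\beta(H_l^\pm)$, in constant time. We add $\alpha(H_l^+)+\alpha(H_l^-)$ to the accumulator of each point of $B\cup\{r,x_l\}$. We update the prefix sums and counters, and subtract the bracket in \eqref{eq:prefix} from the accumulator of $x_l$. When the sweep is over, the totals $S_m^\pm$ are known for every line. We then subtract the last term of \eqref{eq:prefix} for all pairs $(r,x_l)$, in any order.

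This takes $O(n^2)$ time and $O(n)$ space for one $B$. We repeat it for all $B$, reusing the space. Every half-space is treated $d(d-1)$ times, once for each ordered pair $(r,x_l)$ of points on its boundary. Dividing the accumulators by $d(d-1)$ gives \eqref{eq:goal}.
\end{proof}

\section{Computing the Shapley Values Exactly}
It remains to find a local expansion. We first write exterior angles as averages of half-space games.

\begin{lemma}\label{lem:average}
For $1\le s\le d-1$ and every $Q\subseteq N$,
\[
 M_s(\CH(Q))=c_{d,s}\sum_{T\subseteq N,\ |T|=s+1}\vol_s(\CH(T))\;\E_u[g_{T,u}(Q)],
\]
where $u$ is a uniformly random unit vector of $L_T$.
\end{lemma}
\begin{proof}
By general position, each $s$-face of $\CH(Q)$ equals $\CH(T)$ for a unique $T\subseteq Q$ of size $s+1$. For this $T$ the expectation is the exterior angle. Now let $T$ be any set of size $s+1$. For almost every $u$, the hyperplane through $T$ with normal $u$ contains no other point of $N$. For such $u$, the equality $g_{T,u}(Q)=1$ implies that $T\subseteq Q$ and that $\CH(T)$ is a face. So all other terms vanish, and Lemma~\ref{lem:faces} applies.
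\end{proof}

For a vector $o\in\R^d$, let $o_T$ be its orthogonal projection onto $L_T$. We fix a \emph{reference vector} $o$ such that
\begin{equation}\label{eq:reference}
 \ip{o_T}{x-q}\ne0\qquad\text{whenever } 1\le|T|\le d-1,\ q\in T,\ x\in N\setminus T.
\end{equation}
The left side is a linear form in $o$. It is nonzero because $x$ is not in the affine hull of $T$. So Lemma~\ref{lem:generic} finds $o$ in $O(n^d)$ time.

\subsection{Mean Width in 3-D}
Let $d=3$ and $T=\{q,r\}$, where $q$ precedes $r$ in the input. Parametrize the unit circle of $L_T$ by
\[
 u(\theta)=e_1\cos\theta+e_2\sin\theta,\qquad
 e_1=\frac{o_T}{\|o_T\|},\quad e_2=e_1\times\frac{r-q}{\|r-q\|}.
\]
For $x\in N\setminus T$, the sinusoid $\ip{u(\theta)}{x-q}$ is nonzero at $\theta=0$ by \eqref{eq:reference}. It therefore has two zeros in $(0,2\pi)$. Let $\theta_x^+$ be the one where it becomes positive, and $\theta_x^-$ the one where it becomes negative.

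\begin{lemma}\label{lem:circle}
As games on $N$,
\[
 \int_0^{2\pi}g_{T,u(\theta)}\,d\theta
 =2\pi\,g_{T,o_T}+\sum_{x\in N\setminus T}
 \Bigl(\theta_x^+\,g_{T\cup\{x\},u(\theta_x^+)}-\theta_x^-\,g_{T\cup\{x\},u(\theta_x^-)}\Bigr).
\]
\end{lemma}
\begin{proof}
The angles $\theta_x^\pm$ are distinct, since no four points are coplanar. The game $g_{T,u(\theta)}$ is constant between consecutive ones. When $\theta$ passes $\theta_x^+$, the point $x$ enters the open half-space, so by \eqref{eq:step} the game decreases by $g_{T\cup\{x\},u(\theta_x^+)}$. When $\theta$ passes $\theta_x^-$, the point leaves, and the game increases by $g_{T\cup\{x\},u(\theta_x^-)}$. At $\theta=2\pi$ the game is $g_{T,o_T}$. Thus, for every $\theta$ other than these angles,
\[
 g_{T,u(\theta)}=g_{T,o_T}+\sum_{x:\,\theta_x^+>\theta}g_{T\cup\{x\},u(\theta_x^+)}
 -\sum_{x:\,\theta_x^->\theta}g_{T\cup\{x\},u(\theta_x^-)}.
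\]
Integrating over $\theta$ proves the lemma.
\end{proof}

No coefficient in this identity depends on more than three input points. This gives our main theorem.

\begin{theorem}\label{thm:main}
For $n$ points in general position in $\R^3$, all Shapley values of the mean width game can be computed deterministically in $O(n^3)$ time and $O(n)$ space.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:average}, the game is the sum over all pairs $T=\{q,r\}$ of $\|q-r\|/(4\pi)$ times the integral in Lemma~\ref{lem:circle}. After substitution, each pair has one term. Each triple has six, two for each pair in it. Every term is computed from its own points and $o$ in constant time. This is a local expansion, and Theorem~\ref{thm:local} applies.
\end{proof}

\subsection{Other Dimensions and Other Intrinsic Volumes}
In general the unit sphere of $L_T$ is not a circle. In place of rotating $u$, we push it towards the reference vector. Let $q\in T$, $|T|\le d-1$ and $u\in L_T$. For $x\in N\setminus T$ define
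\[
 \sigma_{T,x}=\sgn\ip{o_T}{x-q},\qquad
 \tau_{T,x}(u)=-\frac{\ip{u}{x-q}}{\ip{o_T}{x-q}},\qquad
 \Pi_{T,x}u=u+\tau_{T,x}(u)\,o_T.
\]
The linear map $\Pi_{T,x}$ sends $L_T$ to $L_{T\cup\{x\}}$ and is the identity on the latter space.

\begin{lemma}\label{lem:ray}
If the numbers $\tau_{T,x}(u)$, for $x\in N\setminus T$, are nonzero and distinct, then
\[
 g_{T,u}=g_{T,o_T}+\sum_{x:\ \tau_{T,x}(u)>0}\sigma_{T,x}\;g_{T\cup\{x\},\,\Pi_{T,x}u}.
\]
\end{lemma}
\begin{proof}
Follow the game $g_{T,u+\tau o_T}$ as $\tau$ grows from $0$. For large $\tau$ it equals $g_{T,o_T}$, by \eqref{eq:reference}. It changes only at the times $\tau_{T,x}(u)$. At such a time $x$ enters the open half-space if $\sigma_{T,x}=1$, and leaves it otherwise. By \eqref{eq:step}, the game then decreases by the term shown for $x$.
\end{proof}

A \emph{solid angle of order $m$} is the probability that $m$ given linearly independent forms on a Euclidean space are all positive at a uniformly random unit vector. If $\theta_{ij}$ denotes the angle between the gradients of two of the forms, then the solid angles of orders $1$, $2$ and $3$ are
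\begin{equation}\label{eq:angles}
 \frac12,\qquad \frac{\pi-\theta_{12}}{2\pi},\qquad
 \frac{2\pi-\theta_{12}-\theta_{13}-\theta_{23}}{4\pi}.
\end{equation}
The last expression is Girard's formula for the area of a spherical triangle.

\begin{theorem}\label{thm:general}
Fix $d\ge2$ and $1\le s\le d$. If $s<d-3$, assume that solid angles of order at most $d-s$ can be evaluated in constant time. For $n$ points in general position in $\R^d$, all Shapley values of the game $Q\mapsto M_s(\CH(Q))$ can be computed in $O(n^d)$ time and $O(n)$ space.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:local}, it suffices to give a local expansion. For $s=d$ we use the usual sum of signed cones over the facets,
\[
 M_d(\CH(Q))=\frac1d\sum_{|T|=d}\ \sum_{\nu\in L_T,\ \|\nu\|=1}
 \vol_{d-1}(\CH(T))\,\ip{\nu}{q_T}\,g_{T,\nu}(Q),
\]
where $q_T\in T$. If $|Q|=d$, the two terms with $T=Q$ cancel, as they should.

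Let $s<d$. By Lemma~\ref{lem:average}, we must expand $\E_u[g_{T_0,u}]$ for each set $T_0$ of size $s+1$. Fix $q\in T_0$. A \emph{chain} is a sequence $T_0\subset T_1\subset\dots\subset T_j$ with $j\ge0$ and $|T_j|\le d$, in which $T_i$ arises from $T_{i-1}$ by adding one point $x_i$. Along a chain, put
\[
 u_0=u,\qquad u_i=\Pi_{T_{i-1},x_i}u_{i-1},\qquad
 \tau_i=\tau_{T_{i-1},x_i}(u_{i-1}),\qquad
 \sigma=\prod_{i=1}^j\sigma_{T_{i-1},x_i}.
\]
The map $u\mapsto u_j$ is linear and is the identity on $L_{T_j}$. So for $x\in N\setminus T_j$, the form $u\mapsto\ip{u_j}{x-q}$ is nonzero. For almost every $u$, none of these finitely many forms vanishes, over all chains. For such $u$, Lemma~\ref{lem:ray} applies to $(T_j,u_j)$ whenever $|T_j|<d$. Indeed, the forms of the chain itself show that the times are nonzero, and the forms of its one-step extensions show that they are distinct.

Apply the lemma repeatedly and take expectations. The result is a sum over chains. A chain with $|T_j|<d$ contributes
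\[
 \sigma\,\Pr[\tau_1>0,\dots,\tau_j>0]\;g_{T_j,o_{T_j}}.
\]
A chain with $|T_j|=d$ contributes, for each of the two unit vectors $\nu\in L_{T_j}$,
\[
 \sigma\,\Pr[\tau_1>0,\dots,\tau_j>0,\ \ip{u_j}{\nu}>0]\;g_{T_j,\nu}.
\]
The form $\tau_i$ vanishes identically on $L_{T_i}$ but not on $L_{T_{i-1}}$, and $\ip{u_j}{\nu}$ does not vanish identically on $L_{T_j}$. Hence the forms in each probability are linearly independent, and there are at most $d-s$ of them. They depend only on the chain and on $o$. So each coefficient takes constant time, by \eqref{eq:angles} or by assumption. Finally, each set $T$ is the last member of only $O(1)$ chains, counted over all $T_0$. The expansion is therefore local.
\end{proof}

\section{Approximating the Shapley Values in 3-D}
We return to mean width in $\R^3$. Signed sums are unsuitable for relative error, so we use a different formula, in which nothing cancels.

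\subsection{An Integral over Half-Spaces}
Describe a closed half-space $\{x:\ip{u}{x}\ge y\}$ by the unit vector $u$ and the number $y$. Give the set of half-spaces the measure $d\mu=\frac1{2\pi}\,du\,dy$, where $du$ is area on the unit sphere. Let
\[
 f(t)=\frac1t-\frac1n.
\]
The next lemma is the solution of the airport game \cite{LO}, integrated over all directions.

\begin{lemma}\label{lem:integral}
For every $p\in N$,
\[
 \phi(p)=\int_{H\ni p}f(|H\cap N|)\,d\mu(H).
\]
This holds without general position, even if several players occupy the same point.
\end{lemma}
\begin{proof}
For $Q\ne\emptyset$ we have $v(Q)=\frac1{2\pi}\int\max_{x\in Q}\ip{u}{x}\,du$. So $v(Q\cup\{p\})-v(Q)$ is the measure of the half-spaces that contain $p$ and miss $Q$. For $Q=\emptyset$ the difference is $0$. Hence a half-space $H\ni p$ is counted exactly when $p$ comes first in $H\cap N$ but not first in $N$. This has probability $f(|H\cap N|)$.
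\end{proof}

Half-spaces with vertical boundary have measure zero, and the reflection $x\mapsto-x$ exchanges upper and lower half-spaces. It is therefore enough to approximate the contribution $\phi^-(p)$ of the lower half-spaces. We identify $\xi\in\R^3$ with the half-space $\{x:\xi_1x_1+\xi_2x_2+x_3\le\xi_3\}$, and transfer $\mu$ to this dual space. The half-spaces containing a point $x$ form the region $U_x$ on and above a nonvertical plane $x^*$. The \emph{level} $\ell(\xi)$ is the number of points $x\in N$ with $\xi\in U_x$. Then
\begin{equation}\label{eq:dual}
 \phi^-(p)=\int_{U_p}f(\ell(\xi))\,d\mu(\xi).
\end{equation}
The region $0<\ell<n$ has finite measure, because $|y|\le\max_{x\in N}\|x\|$ there. We ignore null sets from now on.

A \emph{cell} is a convex polyhedron, possibly unbounded, with nonempty interior and $O(1)$ facets. A plane \emph{crosses} a cell if it meets its interior. The planes that cross a cell form its \emph{conflict list}.

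\begin{lemma}\label{lem:measure}
If a cell has finite measure, its measure can be computed in constant time.
\end{lemma}
\begin{proof}
Such a cell contains no vertical ray. A nonvertical facet lies in a plane $z^*$ for some $z\in\R^3$. In the coordinates $(u,y)$, it is the graph of $y=\ip{u}{z}$ over a convex spherical polygon $S$. Integrating over $y$ first shows that the measure is a signed sum of the numbers $\frac1{2\pi}\ip{z}{\int_S u\,du}$, one for each such facet. The divergence theorem, applied to the cone over $S$ inside the unit ball, gives $\int_S u\,du=\frac12\sum_e|e|\,\nu_e$. Here $e$ ranges over the arcs bounding $S$, $|e|$ is the length of $e$, and $\nu_e$ is the inward unit normal of its plane.
\end{proof}

\subsection{Splitting into Scales}
The relative change of $f$ is fast near both $0$ and $n$, so we use geometric scales from both ends. Let $\chi(t)=1$ for $t\le1$, let $\chi(t)=0$ for $t\ge2$, and let $\chi(1+t)=1-3t^2+2t^3$ for $0\le t\le1$. This function has a Lipschitz derivative and satisfies $\chi(t)+\chi(3-t)=1$.

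The \emph{scales} are $k=n/3,\,n/6,\,n/12,\dots$, ending with the first value that is at most $1$. The function $w_k(t)=\chi(t/k)-\chi(2t/k)$ vanishes outside $(k/2,2k)$. For $t\ge1$, the sum $\sum_k w_k(t)$ telescopes to $\chi(3t/n)$. Consequently,
\begin{equation}\label{eq:unity}
 \sum_k\bigl(w_k(t)+w_k(n-t)\bigr)=1\qquad(1\le t\le n-1).
\end{equation}

Each scale $k$ has two \emph{pieces}. A piece comes with a \emph{depth} $t(\xi)$, a function $h$, and a side $S_x$ of each plane $x^*$:
\begin{itemize}
 \item In the \emph{lower piece}, $t=\ell$, $h(t)=f(t)$, and $S_x=U_x$.
 \item In the \emph{upper piece}, $t=n-\ell$, $h(t)=f(n-t)$, and $S_x$ is the complement of $U_x$.
\end{itemize}
In both cases $t(\xi)$ counts the points $x\in N$ with $\xi\in S_x$, and $h(t(\xi))=f(\ell(\xi))$ on $U_p$. Let $F=h\,w_k$ on $(k/2,2k)$, and let $F=0$ elsewhere. By \eqref{eq:dual}, \eqref{eq:unity} and $f(n)=0$,
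\begin{equation}\label{eq:pieces}
 \phi^-(p)=\sum_{\text{pieces}}\int_{U_p}F(t(\xi))\,d\mu(\xi).
\end{equation}

Let $J_k=[k/2,9k/4]$, which is contained in $(0,3n/4]$. The function $h(t)$ is either $\frac{n-t}{nt}$ or $\frac{t}{n(n-t)}$. In both cases, on $J_k$ we have $h=\Theta(h(k))$, $|h'|=O(h(k)/k)$ and $|h''|=O(h(k)/k^2)$. It follows that, on all of $\R$,
\begin{equation}\label{eq:smooth}
 |F'|=O(h(k)/k),\qquad\text{and $F'$ has Lipschitz constant } O(h(k)/k^2).
\end{equation}
All implied constants are absolute.

\subsection{Handling the Pieces}
We cover the support of each piece by cells on which the depth is nearly constant. Two known deterministic constructions provide these cells.

\begin{lemma}[Chan and Tsakalidis \cite{CT}]\label{lem:shallow}
For $n$ nonvertical planes in $\R^3$, one can construct $O(\log n)$ families of cells, with their conflict lists, in $O(n\log n)$ total time, so that the following holds. For every $1\le k\le n$, some family consists of $O(n/k)$ interior-disjoint vertical prisms, unbounded below, that cover all points of level at most $k$ and are each crossed by $O(k)$ planes.
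\end{lemma}

\begin{lemma}[Chazelle \cite{Chazelle}]\label{lem:cutting}
For $m\ge1$ planes in $\R^3$ and $r\ge1$, one can construct in $O(mr^2)$ time a tree of cells of bounded degree, with all conflict lists, such that the root is $\R^3$, the children of a cell partition it, and each leaf is crossed by at most $m/r$ planes.
\end{lemma}
The usual statement has $r\le m$. For larger $r$, use $r=m$ and split each leaf by the plane that crosses it, if there is one.

Fix a parameter $0<\theta\le1/4$. For the lower piece of scale $k$, take the prisms of Lemma~\ref{lem:shallow} that cover the points of depth at most $2k$. For the upper piece, do the same with the dual space turned upside down. Apply Lemma~\ref{lem:cutting} to the conflict list of each prism, with $r=O(1/\theta)$ large enough that each leaf is crossed by at most $\theta k$ planes. Clip the tree to the prism, and discard cells that lose their interior and planes that no longer cross. This takes $O((n/k)\cdot k\theta^{-2})$ time per piece. The whole forest, including its conflict lists, thus has size and construction time
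\[
 \Lambda=O(n\theta^{-2}\log n).
\]

For a cell $\Delta$ of the forest, let $C_\Delta$ be the set of points $x\in N$ for which $x^*$ crosses $\Delta$. Let $t_\Delta$ be the number of points $x\in N$ for which $S_x$ contains the interior of $\Delta$. It is $0$ at a root, and it is found for a child by scanning the conflict list of the parent. For $\xi$ in a leaf $\Delta$,
\[
 0\le t(\xi)-t_\Delta=|\{x\in C_\Delta:\xi\in S_x\}|\le|C_\Delta|\le\theta k.
\]
On this leaf we approximate $F(t(\xi))$ by its Taylor polynomials
\[
 G_0(\xi)=F(t_\Delta),\qquad G_1(\xi)=F(t_\Delta)+F'(t_\Delta)\,(t(\xi)-t_\Delta).
\]
Outside the prisms of the piece we have $F(t(\xi))=0$, and we set $G_0=G_1=0$. Define
\[
 \Phi_i(p)=\sum_{\text{pieces}}\int_{U_p}G_i\,d\mu\qquad(i=0,1).
\]
Call a leaf \emph{active} if $k/2<t_\Delta<2k$. On all other leaves $F(t_\Delta)=F'(t_\Delta)=0$. On an active leaf the depth lies in $J_k$, so $0<\ell<n$ and the measure is finite. Lemma~\ref{lem:measure} therefore applies to an active leaf and to its intersection with one or two half-spaces. For an active leaf put
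\[
 m_\Delta(p)=|F'(t_\Delta)|\cdot|C_\Delta|\cdot\mu(\Delta\cap U_p).
\]

\begin{lemma}\label{lem:error}
For every $p\in N$,
\begin{gather*}
 |\Phi_0(p)-\phi^-(p)|=O(\theta)\,\phi^-(p),\qquad
 |\Phi_1(p)-\phi^-(p)|=O(\theta^2)\,\phi^-(p),\\
 \sum_\Delta m_\Delta(p)=O(\theta)\,\phi^-(p),
\end{gather*}
where the sum is over the active leaves of all pieces.
\end{lemma}
\begin{proof}
Let $\xi\in U_p$ lie in a leaf $\Delta$ of a piece of scale $k$, and consider
\[
 |F(t(\xi))-G_0(\xi)|,\qquad |F(t(\xi))-G_1(\xi)|,\qquad |F'(t_\Delta)|\cdot|C_\Delta|.
\]
By \eqref{eq:smooth}, these are at most $O(\theta)$, $O(\theta^2)$ and $O(\theta)$ times $h(k)$, respectively. All three vanish unless $[t_\Delta,t(\xi)]$ meets $(k/2,2k)$. In that case $t(\xi)\in J_k$, so $h(k)=O(f(\ell(\xi)))$. For a given $\xi$, only $O(1)$ pieces satisfy $t(\xi)\in J_k$, and the leaves of one piece have disjoint interiors. Sum over the pieces, integrate over $U_p$, and use \eqref{eq:dual} and \eqref{eq:pieces}.
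\end{proof}

\begin{lemma}\label{lem:inside}
Given a real weight for each leaf, we can compute for all $p\in N$ the total weight of the leaves contained in $U_p$, in $O(\Lambda)$ time.
\end{lemma}
\begin{proof}
Give each node the total weight of its leaves. A leaf that $p^*$ does not cross has a highest ancestor that $p^*$ does not cross, possibly the leaf itself. The leaf lies in $U_p$ exactly when this ancestor does. The ancestor is either a root or a child of a node crossed by $p^*$. We find the ancestors of the second kind, for all $p$, by testing every entry of every conflict list against the children of its node.

An uncrossed root of a lower piece lies below $p^*$ and contributes nothing. An uncrossed root of an upper piece lies in $U_p$. The weight of the latter roots is the weight of all roots of upper pieces, minus the weight of those that $p^*$ crosses.
\end{proof}

\begin{theorem}\label{thm:approx}
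Given $n$ points in general position in $\R^3$ and $0<\eps<1$, one can compute numbers $\widetilde\phi(p)$ with
\[
 (1-\eps)\phi(p)\le\widetilde\phi(p)\le(1+\eps)\phi(p)\qquad\text{for all }p\in N,
\]
where $\phi$ is the Shapley value of the mean width game,
\begin{enumerate}
 \item[(a)] deterministically in $O(n\eps^{-2}\log n)$ time;
 \item[(b)] with probability at least $1-1/n$ in $O(n\eps^{-1}\log n)$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
We approximate $\phi^-$, repeat the computation for the reflected points, and add the two results. Both exact contributions are nonnegative, so the relative error is preserved.

(a) Let $\theta$ be a small constant times $\eps$. By Lemma~\ref{lem:error}, it suffices to compute $\Phi_0$. The leaves inside $U_p$ are summed by Lemma~\ref{lem:inside}, with weight $F(t_\Delta)\mu(\Delta)$ for an active leaf and $0$ for any other. An active leaf crossed by $p^*$ adds $F(t_\Delta)\mu(\Delta\cap U_p)$, which takes constant time per entry of a conflict list. The total time is $O(\Lambda)$.

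(b) Let $\theta$ be a small constant times $\sqrt\eps$. By Lemma~\ref{lem:error}, it suffices to compute $\Phi_1(p)$ within $O(\theta^2)\phi^-(p)$. An active leaf now has weight
\[
 \int_\Delta G_1\,d\mu=F(t_\Delta)\mu(\Delta)+F'(t_\Delta)\sum_{x\in C_\Delta}\mu(\Delta\cap S_x).
\]
All these weights take $O(\Lambda)$ time, and Lemma~\ref{lem:inside} again accounts for the leaves inside $U_p$. On crossed leaves we integrate the constant term as in (a). What remains of $\Phi_1(p)$ is
\[
 R(p)=\sum_{\Delta\text{ active},\ p\in C_\Delta}F'(t_\Delta)\sum_{x\in C_\Delta}\mu(\Delta\cap U_p\cap S_x).
\]
We estimate this sum by sampling. Let $W(p)$ be the sum of $m_\Delta(p)$ over the same leaves. If $W(p)=0$, then $R(p)=0$. Otherwise, choose one of these leaves with probability $m_\Delta(p)/W(p)$, choose $x\in C_\Delta$ uniformly, and form
\[
 Y=W(p)\,\sgn(F'(t_\Delta))\,\frac{\mu(\Delta\cap U_p\cap S_x)}{\mu(\Delta\cap U_p)}.
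\]
Then $\E[Y]=R(p)$ and $|Y|\le W(p)$. By Hoeffding's inequality, the mean of $\lceil2\theta^{-2}\ln(4n^2)\rceil$ independent copies is within $\theta W(p)$ of $R(p)$, except with probability at most $1/(2n^2)$. By Lemma~\ref{lem:error}, $\theta W(p)=O(\theta^2)\phi^-(p)$. A union bound over the $n$ points and the two runs gives the stated probability.

The alias method \cite{Vose} samples from a finite distribution in constant time after linear preprocessing. Our distributions have total size $O(\Lambda)$, and we draw $O(n\theta^{-2}\log n)$ samples in all. The running time is thus $O(n\eps^{-1}\log n)$.
\end{proof}

\section{A Reduction from Coplanarity}
Lemma~\ref{lem:integral} also shows what a faster exact algorithm would have to accomplish. Placing copies of points on the two sides of a suspected degenerate plane is a familiar device in reductions; see, for example, \cite{MOP}. We combine it with the fact that the finite differences of $1/t$ of a given order have constant sign.

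\begin{proposition}\label{prop:reduction}
Fix $K\ge4$. Let $P_1,\dots,P_K\subseteq\{-D,\dots,D\}^3$ be nonempty sets of total size $n$, where $D\ge1$. Whether some plane meets every $P_j$ can be decided with $O(n)$ arithmetic operations and $O(1)$ queries. Each query asks for one Shapley value for mean width, within additive error $1$, in a set of $O(n)$ points in general position with integer coordinates of size $(nD)^{O(1)}$.
\end{proposition}
\begin{proof}
Repeating a set if necessary, assume that $K$ is even. Let $\eta=1/(120D^2)$, let $e$ be one of the three coordinate unit vectors, and let $p=30D^3e$. For $\sigma\in\{0,1\}^K$, form the multiset consisting of $p$ and the translates $P_j+\sigma_j\eta e$. Let $\phi_\sigma$ be the Shapley value of $p$ in it, and let $\Sigma_e=\sum_\sigma(-1)^{|\sigma|}\phi_\sigma$.

A half-space $H\ni p$ contains $c+\sum_j\sigma_j\delta_j\ge1$ players, for integers $c,\delta_1,\dots,\delta_K$ depending on $H$. The $\delta_j$ are all nonnegative or all nonpositive. By Lemma~\ref{lem:integral}, $\Sigma_e$ is the integral over $H\ni p$ of
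\begin{equation}\label{eq:difference}
 \sum_\sigma\frac{(-1)^{|\sigma|}}{c+\sum_j\sigma_j\delta_j}
 =\int_0^1z^{c-1}\prod_{j=1}^K(1-z^{\delta_j})\,dz.
\end{equation}
This is nonnegative because $K$ is even. It vanishes unless every $\delta_j\ne0$, in which case $\partial H$ passes within $\eta$ of a point of every $P_j$. Any four of these points span a volume of at most $2\eta\cdot3\pi D^2<1/6$. Being integer points, they are coplanar, and so all $K$ points lie in one plane. Thus $\Sigma_e=0$ for all three $e$ if the answer is no.

Suppose the answer is yes, and fix $K$ coplanar points, one from each set. They lie in a plane $\ip{\nu}{x}=y$ whose normal $\nu\ne0$ is the cross product of two vectors, each a difference of input points or a coordinate unit vector. So $\nu$ is integral, $\|\nu\|\le12D^2$ and $|y|<21D^3$. Choose $e$ and the sign of $\nu$ so that $\ip{\nu}{e}\ge1$. The half-space $\ip{\nu}{x}\ge y+\eta/2$ contains $p$ and the $K$ translated points, and excludes the $K$ original points. All these points have norm at most $30D^3$ and distance at least $\eta/(24D^2)$ from its boundary. Hence the half-spaces that separate them in the same way have measure $\Omega(D^{-O(1)})$. For each such half-space every $\delta_j\ge1$, so \eqref{eq:difference} is at least $\int_0^1z^{c-1}(1-z)^K\,dz=\Omega(n^{-K-1})$. Therefore $\Sigma_e\ge(nD)^{-C}$ for a constant $C$ depending only on $K$.

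To obtain general position, replace the $i$-th player $x$ by the integer point $Wx/\eta+(i,i^2,i^3)$, where $W=(nD)^{C'}$ for a large integer constant $C'$. Modulo $W$, the orientation determinant of any four players is a nonzero Vandermonde determinant of absolute value $O(n^6)<W$. So it does not vanish. The added vectors change every mean width by $O(n^3)$, so the new Shapley value is $(W/\eta)\phi_\sigma+O(n^3)$. For large $C'$, the answers to the $3\cdot2^K$ queries distinguish $\Sigma_e=0$ from $\Sigma_e\ge(nD)^{-C}$.
\end{proof}

\section{Discussion}
Once exterior angles are measured from a reference direction, mean width in 3-D can be handled within the same time and space bounds as volume and surface area. When a fixed relative error is acceptable, all of its Shapley values cost only $O(n\log n)$ time.

We do not prove that cubic time is necessary for the exact problem. By Proposition~\ref{prop:reduction}, an exact algorithm with running time $O(n^{3-\delta})$ would decide whether a plane meets $K$ given sets of integer points in that time, with the same $\delta$ for every $K$. We know of no such algorithm, and the complexity of the related problem of finding $K\ge4$ collinear points in the plane is open \cite{DPS}. We state only the reduction, since the 3SUM and hyperclique hypotheses, on which lower bounds of this kind used to rest, have been refuted \cite{AV,Fischer}.

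Two further questions remain. Can the bound $O(n\eps^{-1}\log n)$ be reached deterministically, or in linear space? Do the Shapley values for volume and surface area in 3-D also admit relative approximations in near-linear time? Lemma~\ref{lem:integral} is specific to mean width, so those games would need another starting point.

\end{document}
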